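\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\Sph}{\ensuremath{\mathsf{S}}}
\renewcommand{\Re}{\ensuremath{\mathbb{R}}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\xb}{\mathbf{x}}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf A Short Proof of Local Exponential Stability for a Quadrotor UAV\\ Carrying a Payload by a Flexible Cable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the stability theorem of Goodarzi, Lee, and Lee for a quadrotor that carries a payload by a chain of rigid links. The theorem asserts that, if the translational gains stabilize a simplified linear model, then the hanging equilibrium of the full model is locally exponentially stable for a sufficiently fast attitude loop. We prove it, with a misprinted sign corrected, by inspecting one block triangular Jacobian. The proof constructs no Lyapunov function and uses no singular perturbation, and it applies to all positive attitude gains. We also show that the condition on the translational gains is necessary, and that it can be met for any number of links with positive masses and lengths.
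\end{abstract}

\section{Introduction}

A quadrotor unmanned aerial vehicle (UAV) with a suspended load must regulate many degrees of freedom with four inputs. Goodarzi, Lee, and Lee~\cite{GLL13} modeled the cable as a chain of $n$ links, building on the chain pendulum of~\cite{LLM12}. Their controller computes an ideal thrust from a simplified linear model, and steers the vehicle toward that thrust with the geometric attitude controller of~\cite{LLM10}. The attitude gains are $k_R/\epsilon^2$ and $k_\Omega/\epsilon$. Their main result~\cite[Proposition 3]{GLL13} is that, for translational gains that stabilize the linear model, the hanging equilibrium is locally exponentially stable whenever $\epsilon$ is below some threshold $\epsilon^\star$.

The original proof has three stages. Lyapunov's indirect method is applied to the simplified model. A Lyapunov function with a cross term is then built for the attitude errors, with a constant tuned to make three matrices positive-definite. Finally, a singular perturbation theorem joins the two parts. A sequel~\cite{GLL14} replaces singular perturbation by a Lyapunov analysis of the full system, for suitably chosen gains and with integral terms that reject fixed disturbances. Related results include a lower bound on the attitude gain for a single link with a different inner loop~\cite{PD17}, tracking by a linear quadratic regulator~\cite{KWS17}, and a proof by sliding variables and differential inequalities for a vehicle without a cable~\cite{Lop25}.

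Here we show that the tool of the first stage is enough. In error variables, the attitude obeys a closed equation that contains neither the position nor the cable. Consequently the Jacobian of the full model is block triangular. One diagonal block belongs to the simplified model, and the other consists of three damped oscillators. The coupling block has no effect on the eigenvalues, so we neither compute it nor estimate it. This gives the theorem with $\epsilon^\star=\infty$, together with its converse and the closed-loop poles.

The ingredients are known. The attitude error equations are those of~\cite{LLM10,GLL13}, and linearizing a cascade is a standard device. The closest earlier argument that we know is by Welde, Kvalheim, and Kumar~\cite{WKK23}. They use the triangular Jacobian in the first step of their Theorem~1, and they note that the controller of~\cite{LLM10}, without a cable, yields a cascade for references of constant acceleration. Our contribution is to show that this elementary step, after a change of variables, proves the whole theorem of~\cite{GLL13}.

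Sections \ref{sec:DM} and \ref{sec:SM} describe the model and its linearization, Section \ref{sec:FM} states the theorem, and Section \ref{sec:NE} gives an example. The complete proof of the theorem consists of Appendices A and C. Propositions \ref{prop:PD} and \ref{prop:large} are supplements that it does not use.

\section{Dynamic Model of a Quadrotor with a Chain of Links}\label{sec:DM}

Let $e_1,e_2,e_3$ be the standard basis of $\Re^3$, with gravity $ge_3$, $g>0$. We write $\hat a b=a\times b$, and $\vee$ inverts the hat map. The quadrotor has position $x\in\Re^3$, attitude $R\in\SO$, body angular velocity $\Omega\in\Re^3$, mass $m>0$, and a symmetric inertia matrix $J$ with eigenvalues $J_1,J_2,J_3>0$. For $1\le i\le n$, link $i$ has direction $q_i\in\Sph^2$, length $l_i>0$, and a mass $m_i>0$ at its outer end. Set
\begin{gather*}
M_{00}=m+\sum_{a=1}^n m_a,\qquad M_{0i}=M_{i0}=l_i\sum_{a=i}^n m_a,\\
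M_{ij}=l_il_j\sum_{a=\max\{i,j\}}^n m_a\qquad(1\le i,j\le n).
\end{gather*}

The inputs are a thrust magnitude $f\in\Re$ and a moment $M\in\Re^3$. With $u=-fRe_3$ and $P_i=I-q_iq_i^T$, the full dynamic model is defined by
\begin{gather}
M_{00}(\ddot x-ge_3)+\sum_{j=1}^n M_{0j}\ddot q_j=u,\label{eqn:x}\\
P_i\Big\{M_{i0}(\ddot x-ge_3)+\sum_{j=1}^n M_{ij}\ddot q_j\Big\}=0,\label{eqn:q}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M.\label{eqn:R}
\end{gather}
This is the model of~\cite{GLL13}: the identities $P_i=-\hat q_i^2$ and $P_i\ddot q_i=\ddot q_i+\|\dot q_i\|^2q_i$ turn \refeqn{q} into equation (13) there.

\section{Control System for a Simplified Dynamic Model}\label{sec:SM}

\subsection{Problem Formulation}

The goal is to hold the quadrotor at rest at a fixed point $x_d$, with $q_i=e_3$ for every $i$. Let $E=[-e_2,\,e_1]\in\Re^{3\times2}$. Near the hanging configuration we use the coordinates
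\begin{gather*}
y_i=E^Tq_i,\qquad q_i=Ey_i+\sqrt{1-\|y_i\|^2}\,e_3,\\
\xb=[x-x_d;\,y_1;\ldots;y_n],\qquad z=[\xb;\dot\xb]\in\Re^{4n+6}.
\end{gather*}
The vector $y_i$ lists the first two entries of $e_3\times q_i$, so it is the link variable that is fed back in~\cite{GLL13}.

An equilibrium is \textit{locally exponentially stable} if, in a chart $s$ centered at it, all solutions starting nearby satisfy $\|s(t)\|\le ce^{-\alpha t}\|s(0)\|$ for $t\ge0$, with fixed $c,\alpha>0$. The choice of smooth chart does not matter. The only stability theorem needed for the main result is the following.

\textit{Lyapunov's indirect method}~\cite[Corollary 4.3]{Kha02}: an equilibrium of a continuously differentiable autonomous system is locally exponentially stable if and only if every eigenvalue of the Jacobian there has negative real part.

\subsection{Linearization}

The simplified model consists of \refeqn{x} and \refeqn{q}, with $u\in\Re^3$ regarded as a free input. Put $\delta u=u+M_{00}ge_3$, and define
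\begin{gather*}
\Mb=\begin{bmatrix}
M_{00}I_3 & M_{01}E&\cdots&M_{0n}E\\
M_{10}E^T& M_{11}I_2&\cdots&M_{1n}I_2\\
\vdots&\vdots&&\vdots\\
M_{n0}E^T& M_{n1}I_2&\cdots&M_{nn}I_2
\end{bmatrix},\\
\Gb=g\,\mathrm{diag}[0_{3\times3},M_{01}I_2,\ldots,M_{0n}I_2],\quad
\Bb=\begin{bmatrix}I_3\\0\end{bmatrix}.
\end{gather*}
The linearization below appears in~\cite{GLL13}, following~\cite{LLM12}. We derive it again to keep the argument self-contained.

\begin{prop}\label{prop:lin}
The matrix $\Mb$ is positive-definite. For $z$ near $0$ and all $u$, the simplified model has the form $\dot z=F(z,u)$, where $F$ is smooth and $F(0,-M_{00}ge_3)=0$. Its linearization at that point is
\begin{align}
\Mb\ddot\xb+\Gb\xb=\Bb\,\delta u.\label{eqn:lin}
\end{align}
\end{prop}
\begin{proof}
The derivation is in Appendix A.
\end{proof}

\subsection{Linear Feedback}

For gains $K_x,K_{\dot x}\in\Re^{3\times(2n+3)}$, let the ideal thrust be any smooth function of the form
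\begin{align}
A(z)=-M_{00}ge_3-K_x\xb-K_{\dot x}\dot\xb+O(\|z\|^2).\label{eqn:A}
\end{align}
The remainder allows $\dot y_i$ to be replaced by the first two entries of the link angular velocity $q_i\times\dot q_i$, as in~\cite{GLL13}.

In equations (19) and (23) of~\cite{GLL13}, the nominal thrust is printed as $+M_{00}ge_3$. That force points along gravity and does not give an equilibrium of \refeqn{x}, so we use the opposite sign. This is our only correction to the statement.

We call the gains \textit{stabilizing} if all roots of
\begin{align}
p_x(\lambda)=\det[\lambda^2\Mb+\lambda\Bb K_{\dot x}+\Gb+\Bb K_x]\label{eqn:px}
\end{align}
have negative real part. This means that they asymptotically stabilize \refeqn{lin}, which is the standing assumption of~\cite[Section III-C]{GLL13}. There, the existence of such gains is made conditional on controllability. In fact they always exist.

\begin{prop}\label{prop:PD}
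For any $k_x,k_{\dot x}>0$, the gains $K_x=k_x\Bb^T$ and $K_{\dot x}=k_{\dot x}\Bb^T$ are stabilizing.
\end{prop}
\begin{proof}
The argument is in Appendix B.
\end{proof}

\section{Stability of a Quadrotor with a Flexible Cable}\label{sec:FM}

\subsection{Controller}

We recall the controller of~\cite{GLL13}. Fix a heading $b_{1_d}\in\Sph^2$ that is not parallel to $e_3$, and set
\begin{gather*}
b_{3_c}=-\frac{A}{\|A\|},\qquad b_{2_c}=\frac{b_{3_c}\times b_{1_d}}{\|b_{3_c}\times b_{1_d}\|},\\
R_c=[\,b_{2_c}\times b_{3_c},\;b_{2_c},\;b_{3_c}\,],\qquad \Omega_c=(R_c^T\dot R_c)^\vee .
\end{gather*}
Since $b_{3_c}=e_3$ at $z=0$, the rotation $R_c$ is a smooth function of $z$ near $0$. The attitude errors are
\begin{align*}
Q=R_c^TR,\quad e_R=\tfrac12(Q-Q^T)^\vee,\quad e_\Omega=\Omega-Q^T\Omega_c,
\end{align*}
and the inputs are
\begin{align}
f&=-A\cdot Re_3,\label{eqn:f}\\
M&=-\frac{k_R}{\epsilon^2}e_R-\frac{k_\Omega}{\epsilon}e_\Omega+\Omega\times J\Omega\nonumber\\
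&\quad-J(\hat\Omega Q^T\Omega_c-Q^T\dot\Omega_c).\label{eqn:M}
\end{align}
All time derivatives are taken along the full model.

\subsection{Exponential Stability}

\begin{prop}\label{prop:main}
Let $k_R,k_\Omega,\epsilon>0$ be arbitrary, and let $b_{1_d}\ne\pm e_3$ be a fixed unit vector. Under the feedback \refeqn{A}, \refeqn{f}, \refeqn{M}, the state $(z,R,\Omega)=(0,R_c(0),0)$ is an equilibrium of \refeqn{x}--\refeqn{R}. The characteristic polynomial of its Jacobian is a positive multiple of
\begin{align}
p_x(\lambda)\prod_{j=1}^3\Big(J_j\lambda^2+\frac{k_\Omega}{\epsilon}\lambda+\frac{k_R}{\epsilon^2}\Big).\label{eqn:poles}
\end{align}
The equilibrium is locally exponentially stable if and only if the gains $K_x,K_{\dot x}$ are stabilizing.
\end{prop}
\begin{proof}
The argument is in Appendix C.
\end{proof}

Thus \cite[Proposition 3]{GLL13} holds with any value of $\epsilon^\star$. The key is the feedforward term of \refeqn{M}, which cancels the motion of $R_c$ exactly, even though $R_c$ depends on the state of the cable.

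\subsection{Large Attitude Errors}

The neighborhood in Proposition \ref{prop:main} may depend on $\epsilon$. The theorem of~\cite{GLL13} specifies no region of attraction, but its proof treats the attitude subsystem on sets where $\Psi=\frac12\mathrm{tr}[I-Q]$ is bounded away from $2$. For small $\epsilon$, such attitude errors are admissible for the full model as well. Write $d=\|Q-I\|+\epsilon\|e_\Omega\|$.

\begin{prop}\label{prop:large}
In the setting of Proposition \ref{prop:main}, fix $A$ with stabilizing gains, $k_R,k_\Omega>0$, and $\psi\in(0,2)$. There are constants $r,c,\alpha,\beta,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, every solution with
\begin{align*}
\|z(0)\|\le r,\qquad \Psi(0)+\frac{\epsilon^2}{2k_R}e_\Omega(0)\cdot Je_\Omega(0)\le\psi
\end{align*}
exists for all $t\ge0$ and satisfies
\begin{align*}
d(t)&\le c\,d(0)\,e^{-\beta t/\epsilon},\\
\|z(t)\|&\le c\,(\|z(0)\|+\epsilon d(0))\,e^{-\alpha t}.
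\end{align*}
\end{prop}
\begin{proof}
The estimates are in Appendix D.
\end{proof}

\section{Numerical Example}\label{sec:NE}

We evaluate \refeqn{poles} for the data of~\cite[Section V]{GLL13}, taking $g=9.81$. In SI units, $n=5$, $m=0.5$, $m_i=l_i=0.1$, $k_x=12.8$, $k_R/\epsilon^2=0.65$, $k_\Omega/\epsilon=0.11$, $J_1=J_2=0.00557$, and $J_3=0.0105$. The attitude poles are approximately $-9.87\pm4.38\mathrm{i}$, each twice, and $-5.24\pm5.87\mathrm{i}$. Their moduli are about $10.8$ and $7.9$.

The matrix $\Gb+\Bb K_x$ is block triangular with leading block $k_xI_3$. Whatever the link gains are, the product of the $26$ roots of $p_x$ is therefore
\begin{align*}
\frac{\det[\Gb+\Bb K_x]}{\det\Mb}
=\frac{k_x^3}{M_{00}m^2}\prod_{i=1}^5\Big(\frac{gM_{0i}}{m_il_i^2}\Big)^2\approx10^{28}.
\end{align*}
Their moduli have a geometric mean of about $11.9$, which exceeds the modulus of every attitude pole. In this sense the example has no separation of time scales. Proposition \ref{prop:main} still reduces its stability to that of $p_x$.

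\section{Conclusions}

For all positive attitude gains, the controller of~\cite{GLL13}, with the sign in \refeqn{A}, makes the hanging equilibrium locally exponentially stable exactly when it stabilizes the simplified linear model. The proof is a change of variables followed by one linearization. Like the original theorem, it assumes an exact model and exact feedforward, and it makes no claim about large deformations of the cable.

\appendix

\subsection{Proof for Proposition \ref{prop:lin}}

For $v=[v_0;v_1;\ldots;v_n]$ with $v_0\in\Re^3$ and $v_i\in\Re^2$, expanding the squares shows that
\begin{align*}
v^T\Mb v=m\|v_0\|^2+\sum_{i=1}^n m_i\Big\|v_0+\sum_{a=1}^i l_aEv_a\Big\|^2 .
\end{align*}
If this vanishes, then $v_0,v_1,\ldots,v_n$ vanish in turn. So $\Mb$ is positive-definite.

The left side of \refeqn{q} lies in $q_i^\perp$, on which $E^T$ is injective when $q_i\cdot e_3\ne0$. We may therefore multiply \refeqn{q} by $E^T$ without losing an equation. We have
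\begin{gather*}
E^TP_i=E^T-y_iq_i^T,\qquad E^TP_ie_3=-y_i+O(\|y_i\|^3),\\
\ddot q_j=(E+O(\|y_j\|))\,\ddot y_j+O(\|\dot y_j\|^2).
\end{gather*}
Hence \refeqn{x} and \refeqn{q} read
\begin{align*}
(\Mb+O(\|z\|))\,\ddot\xb+\Gb\xb+O(\|z\|^2)=\Bb\,\delta u,
\end{align*}
where both remainders are smooth functions of $z$ alone. The coefficient of $\ddot\xb$ is invertible near $z=0$. Solving for $\ddot\xb$ gives $F$, and the first-order terms give \refeqn{lin}.

\subsection{Proof for Proposition \ref{prop:PD}}

We use the classical argument for partially damped vibrations, and check that no mode leaves the quadrotor at rest. Let $p_x(\lambda)=0$, and take a complex vector $v=[v_0;\ldots;v_n]\ne0$ in the kernel of the matrix in \refeqn{px}. Multiplying by $v^*$ gives
\begin{align*}
(v^*\Mb v)\lambda^2+k_{\dot x}\|v_0\|^2\lambda+(v^*\Gb v+k_x\|v_0\|^2)=0.
\end{align*}
If $v_0\ne0$, all three coefficients are positive, so $\mathrm{Re}\,\lambda<0$.

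Suppose that $v_0=0$, and let $i$ be the least index with $v_i\ne0$. Since $E$ is injective and $M_{ij}=l_iM_{0j}$ for $j\ge i$, block rows $0$ and $i$ give
\begin{align*}
\lambda^2\sum_{j\ge i}M_{0j}v_j=0,\qquad
l_i\lambda^2\sum_{j\ge i}M_{0j}v_j+gM_{0i}v_i=0.
\end{align*}
Thus $v_i=0$, a contradiction.

\subsection{Proof for Proposition \ref{prop:main}}

\textit{Error variables.} Let $z$ range over an open ball about $0$ on which $F$ and $R_c$ are smooth. By \refeqn{f}, the thrust $u=(A\cdot Re_3)Re_3$ is a smooth function of $(z,R)$. Hence so are $\dot z=F(z,u)$ and $\Omega_c$. Differentiating once more shows that $\dot\Omega_c$ is a smooth function of $(z,R,\Omega)$, so \refeqn{M} is a smooth state feedback. The map $(z,R,\Omega)\mapsto(z,Q,e_\Omega)$ is a diffeomorphism, with inverse
\begin{align*}
R=R_c(z)Q,\qquad \Omega=e_\Omega+Q^T\Omega_c(z,R_c(z)Q).
\end{align*}
Write the thrust as $u(z,Q)$. When $Q=I$, the axis $Re_3$ is parallel to $A$, so
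\begin{align}
u(z,I)=A(z).\label{eqn:uA}
\end{align}
In particular, $\dot z=0$ and $\Omega_c=0$ at the state $(0,R_c(0),0)$, which is therefore mapped to $(0,I,0)$.

\textit{Error dynamics.} We have $\dot Q=Q\hat\Omega-\hat\Omega_cQ$, and this equals $Q\hat e_\Omega$ because $Q^T\hat\Omega_cQ=(Q^T\Omega_c)^\wedge$. Since $\hat\Omega_c\Omega_c=0$, we also have $\dot Q^T\Omega_c=-\hat\Omega Q^T\Omega_c$, so
\begin{align*}
\dot e_\Omega=\dot\Omega+\hat\Omega Q^T\Omega_c-Q^T\dot\Omega_c .
\end{align*}
By \refeqn{R} and \refeqn{M}, the closed loop is exactly
\begin{gather}
\dot z=F(z,u(z,Q)),\label{eqn:outer}\\
\dot Q=Q\hat e_\Omega,\qquad
J\dot e_\Omega=-\frac{k_R}{\epsilon^2}e_R-\frac{k_\Omega}{\epsilon}e_\Omega.\label{eqn:inner}
\end{gather}
The point $(0,I,0)$ is an equilibrium, and $z$ does not occur in \refeqn{inner}.

\textit{Jacobian.} Use the chart $Q=\exp\hat\eta$. To first order, $e_R=\eta$ and $\dot\eta=e_\Omega$, so \refeqn{inner} linearizes to
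\begin{align}
J\ddot\eta+\frac{k_\Omega}{\epsilon}\dot\eta+\frac{k_R}{\epsilon^2}\eta=0.\label{eqn:osc}
\end{align}
In the variables $z$ and $(\eta,e_\Omega)$, the Jacobian of the closed loop is
\begin{align*}
\begin{bmatrix}H_x&*\\0&H_R\end{bmatrix},
\end{align*}
where $H_R$ is the state matrix of \refeqn{osc}. By \refeqn{uA}, $H_x$ is the Jacobian of $z\mapsto F(z,A(z))$ at $0$. By \refeqn{lin} and \refeqn{A}, its characteristic polynomial is $p_x/\det\Mb$. Along the principal axes of $J$, equation \refeqn{osc} splits into three scalar oscillators, which supply the other factors of \refeqn{poles}.

These three quadratics have positive coefficients, so their roots have negative real part. Lyapunov's indirect method now shows that the equilibrium is locally exponentially stable exactly when all roots of $p_x$ have negative real part.

\subsection{Proof for Proposition \ref{prop:large}}

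With $\tau=t/\epsilon$ and $w=\epsilon e_\Omega$, the system \refeqn{inner} becomes
\begin{align*}
Q'=Q\hat w,\qquad Jw'=-k_Re_R-k_\Omega w,
\end{align*}
and $d=\|Q-I\|+\|w\|$. Neither involves $\epsilon$. As in~\cite{Kod89}, consider the total energy $\mathcal V=k_R\Psi+\frac12w\cdot Jw$. Since $\Psi'=e_R\cdot w$, we have $\mathcal V'=-k_\Omega\|w\|^2$. Thus $D=\{\mathcal V\le k_R\psi\}$ is compact and positively invariant.

By LaSalle's principle~\cite[Theorem 4.4]{Kha02}, every solution in $D$ approaches the largest invariant subset of $D$ on which $\mathcal V'=0$. There $w=0$ and $e_R=0$, so $Q$ is the identity or a half-turn. Half-turns have $\Psi=2$ and are excluded. Hence all solutions in $D$ tend to $(I,0)$.

By \refeqn{osc} with $\epsilon=1$, an exponential estimate holds for solutions starting in an open neighborhood of $(I,0)$. By continuous dependence and compactness, every solution in $D$ meets this neighborhood before a common time $T$. The vector field is bounded by a constant times $d$, so Gronwall's inequality bounds $d(\tau)$ by a constant times $d(0)$ on $[0,T]$. Consequently, for some $c_1,\beta>0$,
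\begin{align}
d(\tau)\le c_1d(0)e^{-\beta\tau}\quad\text{for all solutions in }D.\label{eqn:d}
\end{align}

Return to the time $t$. By \refeqn{uA} and compactness of $\SO$, equation \refeqn{outer} gives $\dot z=H_xz+O(\|z\|^2)+O(d)$ near $z=0$, uniformly in $Q$ and $\epsilon$. Let $|z|=(z^TSz)^{1/2}$, where $S$ is the positive-definite solution of $SH_x+H_x^TS=-I$. Then there are $\rho,\alpha,L>0$ such that the upper right derivative of $|z|$ is at most $-\alpha|z|+Ld$ while $|z|\le\rho$. For $\epsilon\le\beta/(2\alpha)$, integration with \refeqn{d} yields
\begin{align*}
|z(t)|\le e^{-\alpha t}\Big(|z(0)|+\frac{2Lc_1}{\beta}\,\epsilon\,d(0)\Big)
\end{align*}
for as long as $|z|\le\rho$. Since $d$ is bounded on $D$, the term in parentheses is less than $\rho$ when $r$ and $\epsilon_0$ are small. The solution then never reaches $|z|=\rho$. It remains in a compact set, so it exists for all $t\ge0$, and both estimates follow.

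\end{document}
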